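# Generic Second-Order Convergence of Augmented Lagrangians for Smooth Semi-Infinite Programs under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs with finitely many equality and inequality constraints and, possibly, a continuum of inequality constraints indexed by cubes. The former are treated with an arbitrary real-valued convex augmenting function, the latter with a quadratic one on a uniform grid of mesh size $h_k$. The objective is $C^2$. The constraints are $C^2$ in the finite case and $C^\infty$ in the semi-infinite case. Fix uniformly bounded multipliers and penalty parameters $r_k\to\infty$ with $r_kh_k^3\to0$. We prove that, for almost every linear perturbation of the objective, a feasible point satisfying the Mangasarian–Fromovitz condition is a limit of exact second-order points of the augmented Lagrangians if and only if it is a local minimizer. It then satisfies a second-order sufficient condition, with the envelope term, for every Lagrange multiplier. No constant rank condition, reduction ansatz or semialgebraicity is assumed, and the constraints are not perturbed. The coupling is sharp in every dimension of the index set: if $r_kh_k^3$ stays away from zero, local minimizers of the augmented Lagrangians can converge to a saddle point for an open set of perturbations. For the quadratic augmenting function, adaptively chosen bounded multipliers are also covered, provided the subproblems receive slowly vanishing random linear terms.

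**Key words:** augmented Lagrangian, discretization, envelope effect, Sard's theorem, second-order optimality condition, semi-infinite programming

## 1. Introduction

Rockafellar [16] showed that a quadratic augmenting term can close the duality gap of a nonconvex program, and the theory was extended to convex augmenting functions in [17]. These results concern global minimizers of the augmented Lagrangian, whereas a local solver delivers points that pass a first-order or second-order test. Huang and Yang [10] therefore asked whether such tests survive as the penalty parameter grows. Under the linear independence constraint qualification (LICQ), they proved this for the quadratic augmenting function, and for convex augmenting functions when all constraints are equalities. They left open the case of a convex augmenting function with inequality constraints.

For the quadratic augmenting function, LICQ has since been relaxed. One may assume instead the Mangasarian–Fromovitz constraint qualification (MFCQ) together with a constant rank condition [1], a second-order cone continuity property [3], a strengthened error bound [2], or a directional rank condition [4]. These theorems hold for every objective, concern finitely many constraints, and yield a weak second-order necessary condition. Under MFCQ alone that conclusion is false (see Remark 4.2).

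A further difficulty appears in an application mentioned in [10]. Control parametrization [20] turns a state constraint into a continuum of inequalities. The second-order conditions of such a semi-infinite program contain an *envelope term*, which is absent from the Hessian of the Lagrangian [8, 13]. They are usually studied under the reduction ansatz, which requires the active indices to be finitely many nondegenerate maximizers. Augmented Lagrange multipliers for semi-infinite programs were investigated in [18]. Under nondegeneracy assumptions, Jongen and Stein [11] related the Morse indices of such a program to those of a mollified one. Error estimates that guide the choice of the penalty parameter for state constraints were given in [9]. We know of no earlier convergence theorem for the second-order conditions of discretized augmented Lagrangians in this setting.

LICQ and the reduction ansatz hold generically at minimizers when the constraints may be perturbed [19, 12]. Such perturbations, however, destroy redundancies, symmetries and active arcs that belong to the model. Generic properties under linear perturbations of the objective alone were established in [5] for semialgebraic problems.

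In this paper we perturb only the objective, by a linear term, and assume only MFCQ at the limit point. For prescribed bounded multipliers and almost every perturbation, we show that the limits of exact second-order points are precisely the local minimizers (Theorem 4.1). With finitely many $C^2$ constraints this holds for every real-valued convex augmenting function. It gives an almost-everywhere answer to the question of [10] without LICQ, second-order points being understood as in Definition 2.2. With $C^\infty$ constraints it extends to a continuum of quadratically penalized inequalities, however degenerate the active set is, provided the penalty parameter $r_k$ and the uniform mesh size $h_k$ satisfy $r_kh_k^3\to0$. This coupling cannot be weakened (Theorem 4.3). Theorem 4.2 treats adaptive multipliers for the quadratic augmenting function and randomly perturbed subproblems.

The obstacle is that a penalty may have more curvature than the feasible set, and so turn a saddle point into a minimizer. We do not estimate this excess directly. We show that the penalty has asymptotically *at least* the curvature predicted by the optimality conditions. A Sard-type theorem shows that the prediction is almost everywhere exact. Since curvature converges on average, no room is left for an excess.

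Several ingredients have precedents. The decomposition in Lemma 3.1 comes from the classical proof of Sard's theorem, which goes back to Morse [14]. Maxima of smooth families were studied by Yomdin [22]. Almost-everywhere second derivatives were used in Morse theory by Fu [7]. Passing from weak to strong convergence through an extremal bound is a familiar device (see [21]).

## 2. Augmented Lagrangians and Their Local Conjugates

For $v\in R^n$, we study the program

$$
(\mathrm{CP}_v)\qquad
\begin{aligned}
\inf\ & f_0(x)-\langle v,x\rangle\\
\text{s.t. }& g(x,j)\le0,\quad j=1,\dots,m_1,\\
& g(x,j)=0,\quad j=m_1+1,\dots,m,\\
& g(x,t)\le0,\quad t\in T.
\end{aligned}
$$

Here $T$ is empty or a disjoint union of finitely many copies of $[0,1]^d$, $d\ge1$. Let $I=\{1,\dots,m\}\cup T$, let $J$ be the set of equality indices, and let $X_0$ be the feasible set. Put $G(x)=(g(x,1),\dots,g(x,m))$ and $K=R^{m_1}_-\times\{0\}$.

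Subscripts on $g$ denote partial derivatives, and square brackets enclose the arguments of bilinear forms. We write $\|\lambda\|$ for the total variation of a measure and $|S|$ for the outer Lebesgue measure of a set $S\subset R^n$.

An index $t\in I$ is *active* at $x\in X_0$ if $g(x,t)=0$. MFCQ holds at $x$ if the gradients $g_x(x,j)$, $j\in J$, are linearly independent and some $z$ orthogonal to them satisfies $g_x(x,t)z<0$ for all active $t\notin J$.

Let $\Lambda_\infty(x)$ be the set of finite signed Borel measures on $I$ that are carried by the active indices and are nonnegative on $I\setminus J$. It is empty if $x\notin X_0$. A *Lagrange multiplier* is a $\lambda\in\Lambda_\infty(x)$ with $\nabla f_0(x)-v+\int g_x(x,t)\,d\lambda=0$. One exists at every local minimizer satisfying MFCQ [8].

For $t\in T$, let $L(t)$ be the span of the coordinate directions $i$ with $0<t_i<1$. Put $L(j)=\{0\}$ for $j=1,\dots,m$. The envelope term is

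$$
s(x,t;e)=\sup_{\xi\in L(t)}\{2g_{xt}(x,t)[e,\xi]+g_{tt}(x,t)[\xi,\xi]\}\in[0,+\infty]. \tag{1}
$$

We call $e\in R^n$ *tangent* for $\lambda\in\Lambda_\infty(x)$ if $g_x(x,t)e=0$ for all $t\in J$ and for $\lambda$-almost all $t\notin J$.

**DEFINITION 2.1.** A local minimizer $x$ of $(\mathrm{CP}_v)$ satisfying MFCQ is a *strong minimizer* if the objective grows at least quadratically on $X_0$ near $x$ and

$$
\nabla^2f_0(x)[e,e]+\int\big(g_{xx}(x,t)[e,e]+s(x,t;e)\big)\,d\lambda>0 \tag{2}
$$

for every Lagrange multiplier $\lambda$ and every $e\ne0$ tangent for $\lambda$.

When $T$ is empty, (2) is the strong second-order sufficient condition.

Let $h_k$ be the reciprocal of a positive integer, and let $\mu_k$ give mass $h_k^d$ to each point of $h_kZ^d$ in each cube. We also allow $h_k=0$, in which case $\mu_k$ is Lebesgue measure. If $T$ is empty, put $d=h_k=0$. The following assumptions are in force until Subsection 4.4.

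- **(A1)** $f_0$ is $C^2$. If $T$ is empty, the constraints are $C^2$. Otherwise they are $C^\infty$, jointly in $(x,t)$ for $t$ in a neighborhood of each cube.
- **(A2)** $\sigma:R^m\to R$ is convex, $\sigma(0)=0$, and $\sigma(u)>0$ for $u\ne0$. The multipliers $y^k:I\to[-Y,Y]$ are Borel functions, where $Y$ is a constant.
- **(A3)** $0<r_k\to+\infty$ and $r_kh_k^3\to0$.

Define

$$
\theta_k(z)=\inf\Big\{r_k\sigma(u)-\sum_{j=1}^my^k(j)u_j:\ z+u\in K\Big\}, \tag{3}
$$

$$
P_k(x)=\theta_k(G(x))+\frac1{2r_k}\int_T\Big(\big[(y^k(t)+r_kg(x,t))^+\big]^2-y^k(t)^2\Big)d\mu_k. \tag{4}
$$

Then $l_k=f_0+P_k$ is the augmented Lagrangian for the augmenting function $\sigma(u_1,\dots,u_m)+\frac12\int_Tu^2\,d\mu_k$. The augmented Lagrangian problems are

$$
(\mathrm P_{k,v})\qquad \inf_{x\in R^n}\ l_k(x)-\langle v,x\rangle .
$$

Let $\Lambda_k(x)$ be the set of measures on $I$ whose restriction to $\{1,\dots,m\}$ lies in $\partial\theta_k(G(x))$ and whose restriction to $T$ is $(y^k+r_kg(x,\cdot))^+\mu_k$. We let $P_\infty$ be the indicator function of $X_0$ and put $l_\infty=f_0+P_\infty$.

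**DEFINITION 2.2.** A point $x$ is a *second-order point* of $(\mathrm P_{k,v})$ if

$$
\liminf_{z\to0}\frac{l_k(x+z)-l_k(x)-\langle v,z\rangle}{|z|^2}\ge0. \tag{5}
$$

If $\sigma=\frac12|\cdot|^2$, we also count as second-order points all $x$ with $\nabla l_k(x)=v$ and

$$
\nabla^2f_0(x)+\int g_{xx}\,d\lambda+r_k\int_{J\cup\{y^k+r_kg\ge0\}}g_x\otimes g_x\,d\mu_k\succeq0. \tag{6}
$$

Here $\lambda$ is the only element of $\Lambda_k(x)$, and $\mu_k$ is extended by unit masses at $1,\dots,m$.

Every local minimizer satisfies (5). For $T=\emptyset$ and $r_k\ge1$, the eigenvalue test (6) is implied by the condition used in [10, Lemma 3.4].

**LEMMA 2.1.**

(a) *For large $k$, $\theta_k$ is real-valued and convex, and the infimum in (3) is attained. Moreover, $P_k\le0$ on $X_0$ and $\liminf_k\inf_xP_k(x)\ge0$.*

(b) *If $x^k\to x$ and $P_k(x^k)$ is bounded above, then $x\in X_0$, and weak limits of measures $\lambda^k\in\Lambda_k(x^k)$ belong to $\Lambda_\infty(x)$.*

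(c) *If MFCQ holds at $a\in X_0$, there are $\kappa>0$ and $\beta_0\in(0,1]$ such that, for large $k$ and for $k=\infty$,*

$$
\|\lambda\|\le\kappa\Big|\int g_x(x,t)\,d\lambda\Big|\qquad\text{if } |x-a|\le\beta_0,\ \lambda\in\Lambda_k(x). \tag{8}
$$

*Proof.* For $\varepsilon>0$, convexity gives $c_\varepsilon>0$ with $\sigma(u)\ge c_\varepsilon|u|$ for $|u|\ge\varepsilon$. The function minimized in (3) is thus at least $(r_kc_\varepsilon-\sqrt mY)|u|$ for $|u|\ge\varepsilon$, and at least $-\sqrt mY\varepsilon$ otherwise. Together with (4), this gives (a).

In the situation of (b), the same bounds show that the minimizers $u^k$ in (3) tend to zero and that $\int_T(g(x^k,t)^+)^2d\mu_k\to0$. Since $\mu_k$ tends weakly to Lebesgue measure on $T$, we get $x\in X_0$.

If $u$ attains $\theta_k(z)$, then $\theta_k(z')\le\theta_k(z)$ whenever $z'+u\in K$. Hence $\partial\theta_k(z)$ lies in the normal cone to $K$ at $z+u$. So each $\lambda\in\Lambda_k(x)$ is nonnegative on $I\setminus J$ and vanishes where $g(x,t)<-\max\{|u|,Y/r_k\}$. This completes (b).

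By MFCQ, no nonzero $\lambda\in\Lambda_\infty(a)$ satisfies $\int g_x(a,t)\,d\lambda=0$. Weak compactness then gives $\kappa,\varepsilon>0$ such that the inequality in (8) holds whenever $|x-a|\le\varepsilon$, $\lambda\ge0$ on $I\setminus J$, and $\lambda$ vanishes where $g(a,t)<-\varepsilon$. Comparison with $G(a)-G(x)$ in (3) shows that $|u|\le\varepsilon/2$ for $x$ near $a$ and large $k$. This proves (c). □

We decrease $\beta_0$ so that MFCQ holds at all feasible points within distance $\beta_0$ of $a$. We may also assume that the MFCQ direction $z$ at $a$ satisfies $g_x(x,t)z<0$ whenever $|x-a|\le\beta_0$, $t\notin J$, $g(x,t)\ge-Y/r_k$ and $k$ is large.

By convexity, for large $k$ and for $k=\infty$,

$$
P_k(x')\ge P_k(x)+\int\big(g(x',t)-g(x,t)\big)\,d\lambda,\qquad\lambda\in\Lambda_k(x). \tag{7}
$$

For finite $k$, the regular subgradients of $P_k$ at $x$ are the vectors $\int g_x(x,t)\,d\lambda$ with $\lambda\in\Lambda_k(x)$, by the chain rule [17, Theorem 10.6].

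Now fix a point $a\in X_0$ satisfying MFCQ and a number $R_0>0$. Translate so that $a=0$. Put

$$
R_1=R_0+2+\max_{|x|\le1}|\nabla f_0(x)|,\qquad
\rho=\max\Big\{1+4\kappa R_1\max_{|x|\le1,\,t\in I}\|g_{xx}(x,t)\|,\ \frac{3R_1}{\beta_0}\Big\},
$$

$$
U=\{|x|\le1/\rho\},\qquad B=\{|x|\le3R_1/\rho\},\qquad W=\{|w|<R_1\}.
$$

We call these data a *chart*. They do not depend on the multipliers $y^k$. Let $\Phi_k$ equal $P_k+\frac\rho2|\cdot|^2$ on $B$ and $+\infty$ elsewhere, and let $\Phi_k^*$ be its Fenchel conjugate.

**LEMMA 2.2.** *Let $k$ be large or $k=\infty$. For $w\in W$, the function $\Phi_k-\langle w,\cdot\rangle$ has a unique minimizer $X_k(w)$, which is interior to $B$. It is the only $x\in B$ such that*

$$
w=\rho x+\int g_x(x,t)\,d\lambda\quad\text{for some }\lambda\in\Lambda_k(x). \tag{9}
$$

*For each such $\lambda$, the matrix $A_\lambda=\rho\,\mathrm{Id}+\int g_{xx}(x,t)\,d\lambda$ is positive definite. The map $X_k=\nabla\Phi_k^*$ is 1-Lipschitz on $W$, and $\gamma_k=\sup_W|X_k-X_\infty|\to0$.*

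*Proof.* If $x\in B$ satisfies (9), then $\|\lambda\|\le4\kappa R_1$ by (8). Hence $A_\lambda\succeq\mathrm{Id}$ and, for $x'\in B$,

$$
\int\big(g(x',t)-g(x,t)\big)\,d\lambda\ge\langle w-\rho x,x'-x\rangle-\frac{\rho-1}2|x'-x|^2. \tag{10}
$$

By (7), it follows that $\Phi_k(x')\ge\Phi_k(x)+\langle w,x'-x\rangle+\frac12|x'-x|^2$. Thus a solution of (9) is the unique minimizer. Adding two such inequalities gives the Lipschitz bound.

For large finite $k$, a minimizer $x$ exists. Comparison with the origin gives $\frac\rho2|x|^2\le R_1|x|+o(1)$, so $|x|\le2R_1/\rho+o(1)$ uniformly in $w$. It is therefore interior to $B$ and satisfies (9).

By Lemma 2.1(b), cluster points of $X_k(w)$ satisfy (9) with $k=\infty$. This gives existence for $k=\infty$ and pointwise convergence, which is uniform by the Lipschitz bound. Finally, uniqueness of the minimizer gives $X_k=\nabla\Phi_k^*$. □

Where the derivative $D_k(w)$ of $X_k$ exists, it is symmetric and $0\preceq D_k(w)\preceq\mathrm{Id}$. Put $C(x)=\nabla^2f_0(x)-\rho\,\mathrm{Id}$ and

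$$
V_k(w)=w+\nabla f_0(X_k(w))-\rho X_k(w),\qquad
M_k(w)=D_k(w)+D_k(w)C(X_k(w))D_k(w).
$$

We omit the index $k=\infty$ from $X_k,\Phi_k,D_k,V_k,M_k$. The maps $V_k$ have a common Lipschitz constant $\ell$, and $\sup_W|V_k-V|=O(\gamma_k)$.

Let $|v|\le R_0$. Suppose that $x\in U$ is a second-order point of $(\mathrm P_{k,v})$ or, for $k=\infty$, has a Lagrange multiplier. Lemma 2.2 shows that

$$
w=v-\nabla f_0(x)+\rho x\quad\text{satisfies}\quad |w|\le R_1-1,\quad X_k(w)=x,\quad V_k(w)=v. \tag{11}
$$

**LEMMA 2.3.** *Suppose that $X_k$ is differentiable at $w$. Put $x=X_k(w)$ and $v=V_k(w)$. For $\omega\in R^n$, put $e=D_k(w)\omega$ and $x_\alpha=X_k(w+\alpha\omega)$.*

(a) *For finite $k$ and for $k=\infty$,*
$$l_k(x_\alpha)-l_k(x)-\langle v,x_\alpha-x\rangle=\tfrac12\alpha^2M_k(w)[\omega,\omega]+o(\alpha^2).$$

(b) *If $k$ is finite and $x$ is a second-order point of $(\mathrm P_{k,v})$, then $M_k(w)\succeq0$.*

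(c) *If $k$ is finite, $\lambda$ satisfies (9), and $E_k(x)=\{t\in T:y^k(t)+r_kg(x,t)>0\}$, then*

$$
\langle\omega,e\rangle\ge A_\lambda[e,e]+r_k\int_{E_k(x)}(g_x(x,t)e)^2\,d\mu_k. \tag{12}
$$

*Proof.* Let $\Delta(x')=\Phi_k(x')-\Phi_k(x)-\langle w,x'-x\rangle$. Taylor's formula gives

$$
l_k(x+z)-l_k(x)-\langle v,z\rangle=\Delta(x+z)+\tfrac12C(x)[z,z]+o(|z|^2). \tag{13}
$$

We have $x_\alpha=x+\alpha e+o(\alpha)$ and $\Phi_k(x_\alpha)=\langle w+\alpha\omega,x_\alpha\rangle-\Phi_k^*(w+\alpha\omega)$. Expanding $\Phi_k^*$ to second order yields

$$
\Delta(x_\alpha)=\tfrac12\alpha^2\langle\omega,e\rangle+o(\alpha^2). \tag{14}
$$

This proves (a), and (b) under (5).

Suppose next that $\sigma$ is quadratic and (6) holds. Near $x$, the map $\nabla\Phi_k$ is Lipschitz and inverse to $X_k$. So it is differentiable at $x$, with derivative $D_k(w)^{-1}$. Let $E^0=\{t\notin J:y^k(t)+r_kg(x,t)=0\}$, and let $z$ be the MFCQ direction. The directional derivatives of $\nabla\Phi_k$ along $z$ and $-z$ add up to $r_k\int_{E^0}|g_xz|\,g_x\,d\mu_k$, which must vanish. As $g_xz<0$ on $E^0$, we get $\mu_k(E^0)=0$. The matrix in (6) therefore equals $D_k(w)^{-1}+C(x)$, and (b) follows.

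For (c), write $\Delta(x_\alpha)$ as $\frac12\alpha^2A_\lambda[e,e]+o(\alpha^2)$ plus the difference of the two sides of (7) at $x'=x_\alpha$. This difference consists of a nonnegative term from $\theta_k$ and an integral over $T$ with nonnegative integrand. For each $t\in E_k(x)$, the integrand equals $\frac12r_k(g(x_\alpha,t)-g(x,t))^2$ once $\alpha$ is small. Fatou's lemma and (14) give (12). □

## 3. A Sard-Type Theorem for the Optimality Conditions

We keep a chart fixed. The active indices and the multipliers at $X(w)$ may depend on $w$ very irregularly. We show that the optimality conditions can nevertheless be differentiated at almost every $w$. A smooth map is *flat* at a point if it vanishes there together with all its derivatives.

**LEMMA 3.1.** *Let $H$ be a $C^\infty$ map from a second countable manifold to $R^q$. There is a countable family of $C^\infty$ submanifolds such that each zero $p$ of $H$ lies on a member $S$ with $H|_S$ flat at $p$.*

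*Proof.* We use induction on the dimension, dimension zero being trivial. We may assume that the domain is open in a Euclidean space. The domain itself serves for the points where $H$ is flat. At any other zero $p$, some partial derivative $\psi$ of a component of $H$, possibly of order zero, satisfies $\psi(p)=0$ and $\nabla\psi(p)\ne0$. Apply the induction hypothesis to the restrictions of $H$ to the countably many hypersurfaces $\{\psi=0,\ \nabla\psi\ne0\}$. □

**THEOREM 3.1.** *Under (A1), for almost every $w\in W$ the map $X$ is differentiable at $w$ and the following holds at $x=X(w)$. Let $t_1,\dots,t_N\in I$ be any active indices, and let $\lambda_1,\dots,\lambda_N$ be any real numbers with $w=\rho x+\sum_i\lambda_ig_x(x,t_i)$. Let $\omega\in R^n$ and $z=D(w)\omega$. Then there are $\tau_i\in L(t_i)$ and $\lambda_i'\in R$ such that*

$$
g_x(x,t_i)z=0,\qquad g_{xt}(x,t_i)[z,\xi]+g_{tt}(x,t_i)[\tau_i,\xi]=0\quad\forall\xi\in L(t_i), \tag{15}
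$$

$$
\omega=\rho z+\sum_i\lambda_i\big(g_{xx}(x,t_i)z+g_{xt}(x,t_i)\tau_i\big)+\sum_i\lambda_i'g_x(x,t_i). \tag{16}
$$

*Proof.* By Rademacher's theorem, $X$ is differentiable almost everywhere.

Suppose first that $T\ne\emptyset$. Fix $N$ and sets $F_1,\dots,F_N$, each of which is a relatively open face of a cube or one of the indices $1,\dots,m$. There are countably many such choices. On the manifold of all $p=(w,x,(t_i),(\lambda_i))$ with $w\in W$ and $t_i\in F_i$, define

$$
H(p)=\Big(w-\rho x-\sum_i\lambda_ig_x(x,t_i),\ \big(g(x,t_i)\big)_i,\ \big(g_t(x,t_i)|_{L(t_i)}\big)_i\Big),
$$

$$
\Psi(p)=\langle w,x\rangle-\frac\rho2|x|^2-\sum_i\lambda_ig(x,t_i).
$$

The form $d\Psi-\langle x,dw\rangle$ is a combination of smooth one-forms whose coefficients are the components of $H$. An active index in $T$ maximizes $g(x,\cdot)$ on $T$. Hence every configuration in the statement is a zero of some such $H$.

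Let $S$ be one of the submanifolds from Lemma 3.1. Let $Z$ be the set of $p\in S$ at which $H|_S$ is flat and $x=X(w)$. By Sard's theorem, the critical values of the projection $w:S\to R^n$ form a null set, which we discard. The regular points are covered by countably many bounded coordinate boxes with coordinates $(w,\zeta)$. We work in one such box.

At a point $p=(w,\zeta)\in Z$, both $\nabla_\zeta\Psi$ and $\nabla_w\Psi-x$ are flat. Equality of mixed derivatives shows that $\partial_\zeta x$ is flat at $p$. With $q=\dim S+1$, we obtain

$$
x(w',\zeta')-x(w',\zeta)=O(|p'-p|^q)\qquad\text{as }p'=(w',\zeta')\to p. \tag{17}
$$

Fix $j\le n$. Call $p\in Z$ *exceptional* if $X$ is differentiable at $w$ and $\partial_jX(w)\ne\partial_{w_j}x(p)$. Let $p$ be exceptional, and let $p'\in Z$ be such that $w'-w$ is $\alpha$ times the $j$th coordinate vector. By (17),

$$
\alpha\,\partial_jX(w)+o(\alpha)=x(p')-x(p)=\alpha\,\partial_{w_j}x(p)+O(\alpha^2)+O(|p'-p|^q).
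$$

Consequently $|w'-w|=O(|p'-p|^q)$ as $p'\to p$.

Now fix a line parallel to the $j$th axis. The exceptional points over this line form a countable union of sets, on each of which $|w'-w|\le c|p'-p|^q$ whenever $|p'-p|\le1/c$, for some constant $c$. Cover the box by $O(\delta^{-\dim S})$ cubes of diameter $\delta$. The projection of each of these sets then has outer length $O(\delta)$, hence length zero.

The set of all exceptional points is Borel, so its projection is Lebesgue measurable. By Fubini's theorem this projection is null. We discard it for every $j$ and every box.

For the remaining $w$, each configuration $p$ in the statement lies in some such $Z$ and satisfies $\partial_wx(p)=D(w)$. The derivative of $H$ along the curve $\alpha\mapsto(w+\alpha\omega,\zeta)$ in $S$ vanishes at $\alpha=0$. Written out, this is (15) and (16).

Suppose now that $T=\emptyset$ and the constraints are only $C^2$. For $I_2\subset I_1\subset I$, consider the set of $w$ for which all indices of $I_1$ are active at $X(w)$, the gradients indexed by $I_2$ form a basis of the span of those indexed by $I_1$, and this span contains $w-\rho X(w)$. Almost every $w$ is a density point of each such set that contains it.

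For $w'$ near such a $w$, let $\Pi(w')$ be the projector onto the orthogonal complement of the gradients indexed by $I_2$ at $X(w')$. The functions

$$
g(X(w'),i)\quad(i\in I_1),\qquad \Pi(w')\Big(w'-\rho X(w')-\sum_{i\in I_1}\lambda_ig_x(X(w'),i)\Big)
$$

vanish on the set in question, for all fixed $\lambda_i$. Their derivatives at $w$ therefore vanish. For $\lambda_i$ as in the statement, the last bracket is zero at $w$, and we again obtain (15) and (16). □

We call $w$ *typical* if it has the properties in Theorem 3.1.

We shall use Richter's theorem [15]: given finitely many integrable functions on a finite nonnegative measure space, there is a nonnegative combination of finitely many point masses that gives each of them the same integral.

**LEMMA 3.2.** *Let $w$ be typical, $x=X(w)$ and $D=D(w)$.*

(a) *If $e\in\operatorname{range}D$ and $t$ is active, then $g_x(x,t)e=0$, and some $\tau\in L(t)$ satisfies $g_{xt}(x,t)[e,\xi]+g_{tt}(x,t)[\tau,\xi]=0$ for all $\xi\in L(t)$.*

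(b) *If $\lambda\in\Lambda_\infty(x)$ satisfies (9) and $e$ is tangent for $\lambda$, then*

$$
A_\lambda[e,e]+\int s(x,t;e)\,d\lambda\ge2\langle\omega,e\rangle-D[\omega,\omega]\qquad\forall\omega\in R^n. \tag{18}
$$

*Proof.* By Richter's theorem, (9) has a finitely supported solution. Append $t$ with coefficient zero and apply Theorem 3.1. This gives (a).

In (b), we may assume that the integral is finite. Apply Richter's theorem on the set of active $t\notin J$ with $g_x(x,t)e=0$ and $s(x,t;e)<\infty$. It allows us to replace $\lambda$ by $\sum_i\lambda_i\delta_{t_i}$ without changing (9), $A_\lambda$ or the integral, and with $g_x(x,t_i)e=0$ for all $i$. Take $z$ and $\tau_i$ from Theorem 3.1. Equations (15) and (16) give

$$
\langle\omega,e\rangle=A_\lambda[z,e]+\sum_i\lambda_ig_{xt}[e,\tau_i],\qquad
D[\omega,\omega]=A_\lambda[z,z]-\sum_i\lambda_ig_{tt}[\tau_i,\tau_i].
$$

Now (18) follows from $2A_\lambda[z,e]-A_\lambda[z,z]\le A_\lambda[e,e]$ and the choice $\xi=\tau_i$ in (1). □

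Let $W_0$ be the set of typical $w$ at which the derivative $\mathrm{Id}+C(X(w))D(w)$ of $V$ is nonsingular. By the area formula for Lipschitz maps [6], $V(W\setminus W_0)$ is a null set. For $v$ outside it, the solutions of $V(w)=v$ are isolated, so only finitely many satisfy $|w|\le R_1-1$. Put

$$
W_+=\{w\in W_0:M(w)\succeq0\},\qquad W_-=W_0\setminus W_+ .
$$

**LEMMA 3.3.** *Let $w\in W_0$ and $v=V(w)$. If $w\in W_+$, then $x=X(w)$ is a strong minimizer of $(\mathrm{CP}_v)$. If $w\in W_-$, it is not a local minimizer.*

*Proof.* The second assertion follows from Lemma 2.3(a).

Let $w\in W_+$, $D=D(w)$ and $C=C(x)$. Since $M(w)=(\mathrm{Id}+DC)D$ and the first factor is nonsingular, $\ker M(w)=\ker D$. Hence $D^\dagger+C$ is positive definite on $\operatorname{range}D$, where $D^\dagger$ is the pseudoinverse. Splitting $R^n$ into $\operatorname{range}D$ and $\ker D$, we find $\varepsilon>0$ with

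$$
(D+\varepsilon\,\mathrm{Id})^{-1}+C\succ0. \tag{19}
$$

For $\omega=(D+\varepsilon\,\mathrm{Id})^{-1}e$, the right side of (18) is at least $(D+\varepsilon\,\mathrm{Id})^{-1}[e,e]$. Adding $C[e,e]$ to both sides and using (19) gives (2).

With the same $\omega$, Fenchel's inequality and the expansion of $\Phi^*$ at $w$ give

$$
\Phi(x+e)-\Phi(x)-\langle w,e\rangle\ge\langle\omega,e\rangle-\tfrac12D[\omega,\omega]+o(|e|^2).
$$

Quadratic growth follows from (13) and (19). □

## 4. Convergence of Optimality Conditions

### 4.1. CONVERGENCE OF CURVATURE

The next lemma extracts the envelope term from the penalty. It is the only place where the exponent 3 in (A3) is used.

**LEMMA 4.1.** *Let $x^k\to x\in X_0$ and $e^k\to e$. Suppose that $\lambda^k=(y^k+r_kg(x^k,\cdot))^+\mu_k$ converges weakly on $T$ to $\lambda$. Suppose also that, for each active $t\in T$, there is a $\tau$ as in Lemma 3.2(a). Then*

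$$
\liminf_{k\to\infty}\ r_k\int_{E_k(x^k)}(g_x(x^k,t)e^k)^2\,d\mu_k\ge\int_Ts(x,t;e)\,d\lambda .
$$

*Proof.* Put $a_k=g_x(x^k,\cdot)e^k$, $\varphi_k=g(x^k,\cdot)-Y/r_k$ and $E_k=E_k(x^k)$. Then

$$
\{\varphi_k>0\}\subset E_k\subset\{\varphi_k>-2Y/r_k\},\qquad
\lambda^k\le(r_k\varphi_k^++2Y1_{E_k})\mu_k .
$$

We may assume that the lower limit is a finite limit and that $\nu_k=r_ka_k^21_{E_k}\mu_k$ converges weakly to a measure $\nu$.

Let $Q_\beta$ denote the closed ball of radius $\beta$ about $t_0$ in the cube containing $t_0$. By the differentiation theorem for Radon measures [6, Section 1.6], the ratio $\nu(Q_\beta)/\lambda(Q_\beta)$ has a limit as $\beta\to0$ for $\lambda$-almost every $t_0$. The $\lambda$-integral of this limit is at most $\nu(T)$. Since $\lambda$ is carried by the active indices, it suffices to bound the limit below by $s_0=s(x,t_0;e)$ when $t_0$ is active and $s_0>0$.

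The form $g_{tt}(x,t_0)$ is negative semidefinite on $L(t_0)$. Hence

$$
s_0=g_{xt}(x,t_0)[e,\tau]=-g_{tt}(x,t_0)[\tau,\tau].
$$

Approximate the direction of $\tau$ by that of an integer vector $q\in L(t_0)$. We obtain positive numbers $b,c,c',\beta_1$, with $b^2/c$ as close to $s_0$ as we wish, such that for large $k$

$$
|\partial_qa_k|\ge b,\qquad -c\le\partial_q^2\varphi_k\le-c'\qquad\text{on }Q_{\beta_1}.
$$

We take $\beta_1$ so small that $Q_{\beta_1}$ meets only those facets of the cube that contain $t_0$.

Since $\max_T\varphi_k\le o(1)$, the set $\{\varphi_k>-2Y/r_k\}\cap Q_{\beta_1}$ meets each line of direction $q$ in an interval of length $o(1)$, uniformly over the lines. If $h_k>0$, the grid splits into $O(h_k^{1-d})$ progressions with step $h_kq$. It follows, whether or not $h_k>0$, that $\mu_k(E_k\cap Q_{\beta_1})\to0$.

Fix $\beta<\beta'<\beta_1$, and suppose that $h_k>0$. On each progression, the nodes of $Q_{\beta_1}$ with $\varphi_k>0$ form at most one run of consecutive nodes. For large $k$, a run that meets $Q_\beta$ lies in $Q_{\beta'}$ together with its two neighboring nodes. Number its nodes $1,\dots,N$.

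The values of $a_k$ at nodes $i$ and $j$ differ by at least $bh_k|i-j|$. Since $\varphi_k\le0$ at both neighbors, its value at node $j$ is at most $\frac12ch_k^2j(N+1-j)$. Using the inequality $\sum_j\alpha_j^2\ge N^{-1}\sum_{i<j}(\alpha_i-\alpha_j)^2$, we obtain

$$
\begin{aligned}
\nu_k(\text{run})&\ge\tfrac1{12}b^2r_kh_k^{d+2}(N-1)N(N+1),\\
r_k\int_{\text{run}}\varphi_k\,d\mu_k&\le\tfrac1{12}c\,r_kh_k^{d+2}N(N+1)(N+2).
\end{aligned} \tag{20}
$$

Fix $N_0\ge2$. The runs with $N<N_0$ contribute a total of $O(N_0^3r_kh_k^3)$ to the second line, and this tends to zero by (A3). Therefore

$$
\lambda^k(Q_\beta)\le\frac c{b^2}\,\frac{N_0+2}{N_0-1}\,\nu_k(Q_{\beta'})+o(1).
$$

The same inequality holds if $h_k=0$. Indeed, on an interval of parameter length $\delta$ forming the positive set of $\varphi_k$ on a line, we have $\int a_k^2\ge b^2\delta^3/12$ and $\int\varphi_k\le c\delta^3/12$. One then integrates over the lines.

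Let $k\to\infty$ and then $N_0\to\infty$. This gives $\lambda(Q_{\beta''})\le(c/b^2)\nu(Q_{\beta'})$ for all $\beta''<\beta'<\beta_1$. Letting $\beta'$ decrease to $\beta''$, we see that the limiting ratio is at least $b^2/c$. □

We return to a fixed chart.

**LEMMA 4.2.** *Let $\bar w$ be typical, $0<\eta_k\to0$ and $\gamma_k/\eta_k\to0$. Then*

$$
\int_{|z|\le1}\|D_k(\bar w+\eta_kz)-D(\bar w)\|\,dz\to0. \tag{21}
$$

*Moreover, $D_k\to D$ in $L^1(W)$.*

*Proof.* Put $\bar D=D(\bar w)$. We first prove the following claim: if, along a subsequence, $w^k\to\bar w$ and $D_k(w^k)\to D'$ with $\operatorname{range}D'\subset\operatorname{range}\bar D$, then $D'\preceq\bar D$.

Let $x^k=X_k(w^k)$, with multipliers $\lambda^k$ as in (9). By Lemmas 2.1 and 2.2, we may assume that $\lambda^k$ converges weakly to a solution $\lambda$ of (9) for $\bar w$ and $x=X(\bar w)$. Given $\omega$, put $e^k=D_k(w^k)\omega$ and $e=D'\omega$. By Lemma 3.2(a), $e$ is tangent for $\lambda$ and Lemma 4.1 applies. Passing to the limit in (12) and using (18), we get

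$$
\langle\omega,e\rangle\ge A_\lambda[e,e]+\int s(x,t;e)\,d\lambda\ge2\langle\omega,e\rangle-\bar D[\omega,\omega].
$$

Thus $D'[\omega,\omega]=\langle\omega,e\rangle\le\bar D[\omega,\omega]$, which proves the claim.

The maps $z\mapsto(X_k(\bar w+\eta_kz)-X(\bar w))/\eta_k$ converge uniformly on the unit ball to $z\mapsto\bar Dz$. By the divergence theorem, the mean values of their derivatives $\tilde D_k(z)=D_k(\bar w+\eta_kz)$ converge to $\bar D$.

Let $\Pi$ be the projector onto $\ker\bar D$. Since $0\preceq\tilde D_k\preceq\mathrm{Id}$, we have $\|\tilde D_k\Pi\|^2\le\operatorname{tr}(\Pi\tilde D_k\Pi)$, and the mean of the right side tends to zero. So every subsequence has a further subsequence along which $\tilde D_k(z)\Pi\to0$ for almost every $z$.

For such $z$, the claim applies to every cluster point of $\tilde D_k(z)$. Hence the positive part of the symmetric matrix $\tilde D_k(z)-\bar D$ tends to zero. The identity $\operatorname{tr}|S|=2\operatorname{tr}S^+-\operatorname{tr}S$, dominated convergence and the convergence of the means now give (21).

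Finally, take $\eta_k=\sqrt{\gamma_k}+1/k$. By (21) and Lebesgue's differentiation theorem, the mean of $\|D_k(w)-D(w)\|$ over $|w-\bar w|\le\eta_k$ tends to zero for almost every $\bar w$. Integration in $\bar w$ and Fubini's theorem give $L^1$ convergence on compact subsets of $W$. As the matrices are uniformly bounded, it holds on $W$. □

### 4.2. CONVERGENCE ANALYSIS FOR PRESCRIBED MULTIPLIERS

**THEOREM 4.1** (Convergence of second-order points). *Suppose that (A1)–(A3) hold, with $y^k,r_k,h_k$ independent of $v$.*

(a) *Let MFCQ hold at $a\in X_0$, and let $R_0>0$. There is a closed ball $U$ centered at $a$ with the following property. For $\varepsilon>0$, let $\Xi_k(\varepsilon)$ be the set of $v$ with $|v|\le R_0$ for which $(\mathrm P_{k,v})$ has a second-order point in $U$ at distance greater than $\varepsilon$ from every strong minimizer of $(\mathrm{CP}_v)$. Then $|\Xi_k(\varepsilon)|\to0$.*

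(b) *For almost every $v\in R^n$ and every $\bar x\in X_0$ satisfying MFCQ, the following statements are equivalent:*

- (i) *there are second-order points $x^k$ of $(\mathrm P_{k,v})$, for all large $k$, with $x^k\to\bar x$;*
- (ii) *$\bar x$ is a local minimizer of $(\mathrm{CP}_v)$;*
- (iii) *$\bar x$ is a strong minimizer of $(\mathrm{CP}_v)$.*

*Proof.* (a) Use the chart determined by $a$ and $R_0$. Let $\Sigma_k$ be the set of $w\in W$ at which either $X_k$ is not differentiable or $M_k(w)\succeq0$. By Lemma 4.2, $M_k\to M$ in measure, so $|\Sigma_k\cap W_-|\to0$.

Given $\delta>0$, choose an open set $O$ with $W_-\subset O\subset W$ and $|O\setminus W_-|<\delta$. Then

$$
\limsup_{k\to\infty}|V_k(\Sigma_k\cap O)|\le\ell^n\delta .
$$

Let $Q$ be the compact set $\{|w|\le R_1-1\}\setminus O$. Let $Q_k$ consist of those $w\in Q$ for which no $\bar w\in Q$ satisfies both $V(\bar w)=V_k(w)$ and $|w-\bar w|\le\varepsilon/2$. This set is relatively open in $Q$, so $V_k(Q_k)$ is measurable. Since $V_k\to V$ uniformly and $Q$ is compact, no $v$ lies in infinitely many of the sets $V_k(Q_k)$. These sets are uniformly bounded, so $|V_k(Q_k)|\to0$.

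Now let $|v|\le R_0$ and

$$
v\notin V_k(\Sigma_k\cap O)\cup V_k(Q_k)\cup V(W\setminus W_0).
$$

Let $x\in U$ be a second-order point of $(\mathrm P_{k,v})$, and define $w$ by (11). Lemma 2.3(b) gives $w\in\Sigma_k$, whence $w\in Q\setminus Q_k$. So there is $\bar w\in Q$ with $V(\bar w)=v$ and $|w-\bar w|\le\varepsilon/2$.

Necessarily $\bar w\in W_+$. By Lemma 3.3, $X(\bar w)$ is a strong minimizer, and $|x-X(\bar w)|\le\gamma_k+\varepsilon/2$. Thus $\limsup_k|\Xi_k(\varepsilon)|\le\ell^n\delta$, and $\delta$ is arbitrary.

(b) For each positive integer $R_0$, choose countably many charts such that the interiors of their balls $U$ cover all feasible points satisfying MFCQ. In each chart, discard the null sets $V(W\setminus W_0)$ and $\bigcap_{k\ge k_0}\Xi_k(1/j)$, for all $j$ and $k_0$. Take a remaining $v$, and a chart with $|v|<R_0$ and $\bar x\in\operatorname{int}U$.

If (i) holds, then $\bar x$ lies in the closure of the set of strong minimizers. By (11), only finitely many of these belong to $U$. Hence (iii) holds. Statements (ii) and (iii) are equivalent by (11) and Lemma 3.3.

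If (iii) holds, take a closed ball about $\bar x$ in which $\bar x$ is the unique minimizer of $(\mathrm{CP}_v)$. Let $x^k$ minimize $l_k-\langle v,\cdot\rangle$ on this ball. By Lemma 2.1(a) and (b), $x^k\to\bar x$. For large $k$, the point $x^k$ is thus an unconstrained local minimizer, and (i) follows. □

### 4.3. CONVERGENCE ANALYSIS FOR ADAPTIVE MULTIPLIERS

In a safeguarded method, $y^k$ is computed from earlier iterates and so depends on $v$. The local statement (21) covers this case if each subproblem receives a fresh small perturbation.

**THEOREM 4.2.** *Suppose that (A1) and (A3) hold and $\sigma=\frac12|\cdot|^2$. Let*

$$
0<\eta_k\to0,\qquad\eta_k^{-2}\big(r_k^{-1/(d+1)}+h_k\big)\to0 .
$$

*Then almost every $v$ has the following property. Let $p^k,y^k,x^k$ be random, where $|y^k(t)|\le Y$ for all $t$, $p^k$ is independent of $y^k$ and uniformly distributed on $\{|p|\le\eta_k\}$, and $x^k$ is a second-order point of $(\mathrm P_{k,v+p^k})$. With probability one, if $x^k$ converges to a feasible point satisfying MFCQ, then that point is a strong minimizer of $(\mathrm{CP}_v)$.*

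*Proof.* We first estimate $\gamma_k$ in a chart, uniformly in $y^k$. Let $x=X(w)$ and $x'=X_k(w)$, with multipliers $\lambda$ and $\lambda'$ as in (9). Let $\delta$ be the largest constraint violation at $x'$. Adding (10) for the two points gives

$$
|x'-x|^2\le\int\big(g(x',t)-g(x,t)\big)\,d(\lambda-\lambda')\le O(\delta+1/r_k).
$$

Here we used $\int g(x,t)\,d\lambda=0$, $\int g(x,t)\,d\lambda'\le0$ and $\int g(x',t)\,d\lambda'\ge-Y\|\lambda'\|/r_k$.

Since $\|\lambda'\|$ is bounded, the finitely many constraints are violated by $O(1/r_k)$, and $r_k\int_Tg(x',t)^+d\mu_k$ is bounded. Let $\delta_T$ be the largest violation on $T$. By Lipschitz continuity in $t$, either $\delta_T=O(h_k)$, or $g(x',\cdot)\ge\delta_T/2$ on a set of $\mu_k$-measure at least a constant times $\delta_T^d$. Hence

$$
\gamma_k^2=O\big(r_k^{-1/(d+1)}+h_k\big)=o(\eta_k^2).
$$

Take the countable family of charts from the preceding proof, and let $v$ lie outside all the sets $V(W\setminus W_0)$. Suppose that $x^k\to\bar x\in\operatorname{int}U$ in a chart with $|v|<R_0$. The points $w^k$ given by (11), with $v+p^k$ in place of $v$, converge to some $\bar w$ with $V(\bar w)=v$ and $X(\bar w)=\bar x$. There are only countably many such $\bar w$ in all charts. By Lemma 3.3, it suffices to show that each one in $W_-$ is the limit with probability zero.

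Fix such a $\bar w$. There are $c,\varepsilon>0$ with $|V(w)-v|\ge c|w-\bar w|$ for $|w-\bar w|\le\varepsilon$. Consider the event that $x^k\in U$ and $|w^k-\bar w|\le\varepsilon$. On this event $V_k(w^k)=v+p^k$, which implies $|w^k-\bar w|\le c_1\eta_k$ for a constant $c_1$. Therefore

$$
v+p^k\in V_k\big(\Sigma_k\cap\{|w-\bar w|\le c_1\eta_k\}\big).
$$

Since $M(\bar w)$ has a negative eigenvalue, (21) shows that the set on the right has measure $o(\eta_k^n)$. This holds for every deterministic choice of the sequence $y^k$ bounded by $Y$, hence uniformly in $y^k$. Conditioning on $y^k$, we see that the probability of the event tends to zero. So it occurs for all large $k$ with probability zero. □

### 4.4. SHARPNESS OF THE ASSUMPTIONS

We now drop (A3).

**THEOREM 4.3.** *Let $T=[0,1]^d$, $d\ge1$. Suppose that $h_k\to0$ and $r_kh_k^3\ge16\beta>0$ for all $k$. Take $n=2$, $m=0$, $y^k=0$ and*

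$$
f_0(x)=\beta x_2-\frac\beta{40}\Big(x_1-\frac12\Big)^2,\qquad g(x,t)=-x_2-\frac12(t_1-x_1)^2 .
$$

*MFCQ holds at every feasible point. For every $v$ with $|v|<\beta/40$, there are local minimizers $x^k$ of $(\mathrm P_{k,v})$ converging to a feasible point $\bar x$ that is not a local minimizer of $(\mathrm{CP}_v)$. At $\bar x$, the left side of (2) is negative in a tangent direction for every Lagrange multiplier.*

*Proof.* MFCQ holds with $z=(0,1)$. Put $b=\beta-v_2\in(\beta/2,2\beta)$ and $\bar x=(\frac12-20v_1/\beta,\,0)$. Then $0<\bar x_1<1$. Up to a constant, which we drop, the objective is

$$
bx_2-\frac\beta{40}(x_1-\bar x_1)^2 .
$$

Near $\bar x$, the feasible set is $\{x_2\ge0\}$, so $\bar x$ is not a local minimizer. For $e=(1,0)$ and active $t$, we have $g_xe=0$, $g_{xx}[e,e]=-1$ and $s=1$. The left side of (2) thus equals $-\beta/20$.

Write $h=h_k$ and $r=r_k$, and let $F$ be the objective of $(\mathrm P_{k,v})$. Choose a mesh interval $[jh,(j+1)h]\subset[0,1]$ containing $\bar x_1$. On the strip $[jh,(j+1)h]\times R$, let $\delta(x_1)$ be the distance from $x_1$ to the nearer endpoint. Keeping only the nodes whose first coordinate is this endpoint, we get

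$$
F(x)\ge bx_2+\frac{rh}2\Big[\Big(-x_2-\frac{\delta(x_1)^2}2\Big)^+\Big]^2-\frac{\beta h^2}{40}. \tag{22}
$$

So $F$ attains its minimum on the strip. On the two boundary lines, (22) gives

$$
F\ge-\frac{b^2}{2rh}-\frac{\beta h^2}{40}\ge-\frac{bh^2}{16}-\frac{\beta h^2}{40}>-\frac{bh^2}8 .
$$

At the point $((j+\frac12)h,\,-h^2/8)$, the penalty vanishes and $F\le-bh^2/8$. A minimizer $x^k$ on the strip is therefore interior, and it is a local minimizer of $(\mathrm P_{k,v})$.

Clearly $x_1^k\to\bar x_1$. Since $F(x^k)\le0$ and $rh\to\infty$, inequality (22) gives $x_2^k\to0$. □

*Remark 4.1.* Let $T=[0,1]^d$, $r_k\to\infty$ and $h_k\to0$. Theorem 4.1 and Theorem 4.3, the latter applied to a subsequence with $a=(\frac12,0)$, give an equivalence: the conclusion of Theorem 4.1(a) holds for all data satisfying (A1) and (A2) if and only if $r_kh_k^3\to0$. In contrast, the proof of Lemma 2.1 needs no coupling. Global minimum values over a compact set meeting $X_0$ therefore converge in either regime, and the threshold cannot be detected from optimal values.

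*Remark 4.2.* The exceptional set of $v$ cannot be removed, even when $T=\emptyset$. Minimize $x_3-x_1^2$ subject to $\pm x_1x_2-x_3\le0$, with $v=0$, $y^k=(\frac12,\frac12)$ and $\sigma=\frac12|\cdot|^2$. MFCQ holds everywhere. Near $x^k=(0,2r_k^{-1/2},0)$,

$$
l_k(x)=(r_kx_2^2-1)x_1^2+r_kx_3^2,
$$

so $x^k$ is a local minimizer. At the limit $0$, the direction $(1,0,0)$ is orthogonal to both constraint gradients. The Hessian of the Lagrangian takes the value $-2$ on it for every multiplier.

## 5. Conclusions

For prescribed bounded multipliers and almost every linear perturbation of the objective, we showed that the feasible MFCQ limits of second-order points of augmented Lagrangians are exactly the local minimizers satisfying MFCQ, and that these are strong. With finitely many $C^2$ constraints, any real-valued convex augmenting function may be used, and no explicit formula for the augmented Lagrangian is needed. With $C^\infty$ constraints, the result extends to a continuum of quadratically penalized inequalities without the reduction ansatz. On uniform grids, $r_kh_k^3\to0$ is the exact condition for spurious second-order points to disappear in measure for all such programs.

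Some restrictions remain. The subproblems are solved to exact stationarity, and the almost-everywhere statements concern limits of the whole sequence. The null set in Theorem 4.1 may depend on the prescribed parameters and on $\sigma$. We have not determined whether the random terms in Theorem 4.2 can be omitted, what replaces the threshold on nonuniform grids, or how many derivatives are needed in the semi-infinite case.
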